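# Sufficient Branching over Accumulated Resource Consumption for Bin Packing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessoa, Sadykov and Uchoa stated that two-way branching over accumulated resource consumption is sufficient for bin packing: a fractional solution is either cut in both children or can be converted into a packing of the same cost. We show that this fails for an optimal basic solution at the root of a 164-item instance. We then prove sufficiency, with stronger conclusions, for branchings with at most $\kappa$ children, where $\kappa$ is the largest number of items in a bin. Each child permanently loses an arc used by the fractional solution, so the search tree has polynomial depth, whatever the capacities. This covers vector packing, variable sized bins and optional items, and for vector packing $\kappa-1$ children can be necessary. Two children suffice if the paths of the solution may first be recombined. For classic bin packing with $n$ items we also prove a quantitative version. For any $\varepsilon\ge0$, one finds in expected polynomial time either a branching with at most $n$ children, each cutting paths of total value greater than $\varepsilon$, or a packing whose cost exceeds the fractional cost by $O(\log(1+\varepsilon n))$.

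## 1 Introduction

Many of the best exact algorithms for bin packing problems combine branching with the column generation bound of Gilmore and Gomory [8]. We consider the following problems over a set of items $I=\{1,\dots,n\}$. All data are integer.

- **Bin Packing Problem (BPP).** Item $i$ has weight $0<w_i\le Q$. The items must be partitioned into as few bins as possible, each of total weight at most $Q$.
- **Vector Packing Problem (VPP).** Weights $w_i^d\ge0$ and capacities $Q^d>0$ are given for each dimension $d\in D$, and every bin must respect all the capacities.
- **Variable Sized Bin Packing Problem (VSBPP).** Bins come in types $k\in K$, with capacity $Q_k$, cost $c_k>0$ and availability $U_k$. The total cost is minimized.
- **VSBPP with Optional Items (VSBPPOI).** In addition, an optional item $i$ may be left out at a penalty $\pi_i$.

Pessoa, Sadykov and Uchoa [11] solve these problems with VRPSolver [12], representing bins as resource constrained paths. They branch by dividing the interval allowed for the accumulated consumption at an item, a rule due to Gélinas et al. [7] that preserves the structure of the pricing problem. Their main theorem [11, Theorem 1] says that for the BPP, if no such division cuts the fractional solution on both sides, then that solution can be converted into an integer one of equal cost. Extensions to the other three problems are sketched. No bound is given on the depth of the tree or on how much of the solution is cut.

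That theorem is false as stated (Theorem 4 below). This paper determines what has to be changed and proves stronger guarantees for the corrected scheme. Let $\kappa$ be the largest number of items in a bin. For all four problems, a branching with at most $\kappa$ children suffices, and it limits the depth of the tree to $\binom n2+n|K|$ (Theorem 1). A branching that cuts the solution with the fewest possible children can be found in polynomial time (Theorem 2). The two-way statement becomes true after a recombination of paths, and it is true unchanged when the optimum of the linear program is unique (Theorem 3). For the VPP, the bound $\kappa$ is within one of the best possible (Theorem 5).

For the BPP we go beyond sufficiency. Either each of at most $n$ children loses paths of total value greater than $\varepsilon$, or the solution can be rounded with $O(\log(1+\varepsilon n))$ extra bins (Theorem 6). Sufficiency is the case $\varepsilon=0$.

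Section 2 reviews the model. Section 3 proves the sufficiency results, and Section 4 gives the instances that need more than two children. Section 5 contains the quantitative theorem. Section 6 closes with some open questions.

## 2 Reviewing the Bin Packing Models

We use a single model with dimensions $D$, bin types $K$ of capacities $Q_k^d$, and compulsory or optional items. Let $Q^d=\max_kQ_k^d$, and assume $w_i^d\le Q^d$. Let $\kappa$ be the largest number of items whose total weight is at most $Q^d$ in every dimension. In each of the four problems, this is the largest number of items that fit in a bin.

### 2.1 Paths

Let $H$ be the acyclic graph with vertex set $\{0\}\cup I\cup K$, arcs $(i,j)$ for $0\le i<j\le n$, and arcs $(i,k)$ for $i\in I$, $k\in K$. Put $w_k^d=0$ for $k\in K$. A *path* goes from $0$ to a vertex of $K$. It lists the items of a bin in increasing order, followed by the type of the bin.

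A *node* of the search tree assigns a non-empty integer interval $[l_v^d,u_v^d]$ to each vertex $v\neq0$ and each dimension. At the root these are $[w_i^d,Q^d]$ for items and $[0,Q_k^d]$ for types. Other nodes have smaller intervals for some items. The accumulated consumption of a path $p$ is given by $S_0^d(p)=0$ and

$$S_j^d(p)=\max\{l_j^d,\;S_i^d(p)+w_j^d\}\qquad\text{for each arc }(i,j)\text{ of }p.\tag{1}$$

The path is *feasible* if $S_v^d(p)\le u_v^d$ for all $d$ and all its vertices $v\ne0$. Enlarging the intervals preserves feasibility. Unrolling (1) and using $l_i^d\ge w_i^d$ shows that $p$ is infeasible if and only if it has consecutive vertices $v_0,\dots,v_m$, with $v_0\neq0$, such that for some $d$

$$l_{v_0}^d+w_{v_1}^d+\dots+w_{v_m}^d>u_{v_m}^d.\tag{2}$$

These are the non-empty paths of [11], written without the arcs that skip items. Vertex $i$ stands for the arc that packs item $i$. In [11] the initial lower bounds are $0$ instead of $w_i^d$, which changes no value in (1).

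### 2.2 Formulation

Let $P$ be the set of feasible paths at a node, and let $k(p)$ be the last vertex of $p$. The linear program of the node is

$$\begin{aligned}
\min\quad&\sum_{p\in P}c_{k(p)}\lambda_p+\sum_{i\text{ optional}}\pi_is_i\\
\text{s.t.}\quad&\sum_{p\ni i}\lambda_p+s_i=1,&&i\in I,\\
&\sum_{p\ni k}\lambda_p\le U_k,&&k\in K,\\
&\lambda\ge0,\quad s\ge0,
\end{aligned}\tag{3}$$

with $s_i=0$ for compulsory items. A *solution* means a feasible rational $\lambda$, not necessarily optimal, and $z$ denotes its cost. The paths with $\lambda_p>0$ are its *support paths*. The *flow* of an arc $a$ is $x_a=\sum_{p\ni a}\lambda_p$. The objective and the item and type constraints of (3) depend on $\lambda$ only through $x$. Running times are measured in the size of the instance and of the list of support paths with their values.

### 2.3 Branching

For an item $i$ and an integer $t$ with $l_i^d<t\le u_i^d$, the *split* $(i,d,t)$ creates a left node with $u_i^d=t-1$ and a right node with $l_i^d=t$. An integer solution has at most one path $p$ through $i$. It survives on the left if $S_i^d(p)<t$, and on the right otherwise. So no integer solution is lost.

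A *branching* is a binary tree of one or more splits, and its leaves are the *children*. A branching with $m$ children has $m-1$ splits. Linear programs are solved only at the children. The branchings of [11] are the single splits. We will construct *cascades*, in which each split is applied to the right node of the previous one. The children of a cascade are numbered from left to right.

## 3 Branching over Accumulated Resource Consumption

Most branching schemes for (3) affect the pricing. Branching on individual variables [1] forces it to avoid a list of columns. The rule of Ryan and Foster [14], applied to the BPP in [16], gives trees of depth $O(n^2)$ but introduces conflicts between items. Arc-flow branching [15] works on a graph whose size grows with $Q$. A tree of splits changes only the intervals, so the pricing keeps its graph, its resources and its dominance rule. The next two definitions extend those of [11] to any number of children.

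**Definition 1.** A branching is *effective* for $\lambda$ if in every child some support path is infeasible.

**Definition 2.** Branching with $m$ children is *sufficient* if, for every node and every optimal solution of (3), either there is an effective branching with at most $m$ children, or an integer solution of no larger cost can be computed in polynomial time.

Theorem 1 of [11] asserts sufficiency for $m=2$. Its proof observes that, when no split is effective, the interval of any one item can be reduced to a point without losing a support path. It then performs this reduction for all items in turn. However, one reduction can prevent the next.

For example, take five items of weight $1$, $Q=3$, and value $1/2$ on each of the bins $\{1,2\},\{2,3\},\{3,4\},\{4,5\},\{1,5\}$. No split is effective. The only harmless one-point interval for item $2$ is $[2,2]$, and the same holds for item $3$. Together, these two intervals make $\{2,3\}$ infeasible. This solution is not optimal, but Section 4 shows that optimality does not save the statement.

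### 3.1 Sufficiency with polynomial depth

An arc $(i,j)$ with $i\in I$ is *dead* at a node if $l_i^d+w_j^d>u_j^d$ for some $d$. A dead arc lies on no feasible path, and it stays dead in all descendants of the node.

The following lemma is the circulation argument of [11, Lemma 1], applied to the arcs of positive flow.

**Lemma 1.** *Given a solution $\lambda$ of cost $z$, one can find in polynomial time item-disjoint paths, not necessarily feasible, that use only arcs of positive flow, cover the compulsory items, respect the availabilities, and cost at most $z$ including penalties.*

*Proof.* Keep the arcs of positive flow, with zero cost. Replace each item vertex by an arc of capacity $1$. This arc has lower bound $1$ and cost $0$ if the item is compulsory, and lower bound $0$ and cost $-\pi_i$ otherwise. Add arcs $(k,0)$ of capacity $U_k$ and cost $c_k$.

The solution $\lambda$ gives a circulation of cost $z-\sum_{i\text{ optional}}\pi_i$. A minimum cost circulation can be taken integer. Since $H$ is acyclic, it decomposes into cycles through $0$, which give the required paths. ∎

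Consider the example of [11], with weights $7,8,9,11$ and $Q=17$. The optimal solution has value $1/2$ on $\{1,2\},\{1,3\},\{2,3\}$ and value $1$ on $\{4\}$. Lemma 1 returns $\{1,2,3\}$ and $\{4\}$. The first is infeasible and has consumption $15$ at item $2$. Splitting there with $t=15$ kills arc $(1,2)$ on the left and arc $(2,3)$ on the right.

In general we create one child for each arc of a shortest infeasible segment. This imitates subtour branching for the asymmetric traveling salesman problem [3], using intervals alone. Dividing time windows to exclude the infeasible routes of a network relaxation goes back to Desrosiers et al. [5].

**Theorem 1.** *Given a solution $\lambda$ of cost $z$ at any node, one can find in polynomial time either*

1. *an integer solution, feasible at the node, of cost at most $z$, or*
2. *a branching with at most $\kappa$ children, in each of which some arc of positive flow is dead.*

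*A search tree built from these branchings has at most $\binom n2+n|K|$ of them on any root-to-leaf path.*

*Proof.* If all paths given by Lemma 1 are feasible, we have the first outcome. Otherwise take an infeasible one. Among all its segments and all dimensions satisfying (2), choose $v_0,\dots,v_m$ and $d$ with $m$ minimum. Intervals are non-empty and arcs of positive flow are not dead, so $m\ge2$.

By minimality, $v_0,\dots,v_{m-1}$ satisfies (2) in no dimension. Since $l_{v_0}\ge w_{v_0}$, these $m$ items weigh at most $u_{v_{m-1}}\le Q$ in every dimension. Hence $m\le\kappa$.

Put $\theta_h=l_{v_0}^d+w_{v_1}^d+\dots+w_{v_h}^d$ for $0\le h\le m$. For $0<h<m$ we have $\theta_h\le u_{v_h}^d$, as otherwise $v_0,\dots,v_h$ would satisfy (2). We also have $\theta_h>l_{v_h}^d$, as otherwise $v_h,\dots,v_m$ would satisfy (2). So the splits $(v_h,d,\theta_h)$, $h=1,\dots,m-1$, form a cascade with $m$ children.

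In child $h$, for $1\le h\le m$, the lower bound of $v_{h-1}$ is $\theta_{h-1}$. The upper bound of $v_h$ is smaller than $\theta_h=\theta_{h-1}+w_{v_h}^d$, by the split if $h<m$ and by (2) if $h=m$. Thus $(v_{h-1},v_h)$ is dead in that child.

Every child has more dead arcs than its parent, and only $\binom n2+n|K|$ arcs leave item vertices. This gives the depth bound. ∎

The second outcome is stronger than effectiveness, because it cuts every solution with the same set of positive-flow arcs. The theorem also shows that the VSBPPOI needs no branching on the number of bins of each type, which is part of the scheme in [11].

### 3.2 The minimum number of children

**Definition 3.** Let $p_0,\dots,p_r$ be support paths and $j_1<\dots<j_r$ items such that $j_h$ lies on both $p_{h-1}$ and $p_h$. The path that follows $p_0$ up to $j_1$, then $p_1$ up to $j_2$, and so on, finishing along $p_r$, is a *splice* of *order* $r$ with *junctions* $j_1,\dots,j_r$. Let $\rho(\lambda)$ be the least order of an infeasible splice, or $\infty$ if there is none.

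The splices of order $0$ are the support paths, so $\rho(\lambda)\ge1$. Every path made of arcs of positive flow is a splice.

**Theorem 2.** *A solution $\lambda$ has an effective branching if and only if $\rho(\lambda)<\infty$. In that case the minimum number of children is $\rho(\lambda)+1$, and a branching attaining it can be found in polynomial time.*

*Proof.* Consider a branching with $m\le\rho(\lambda)$ children. Its splits involve a set $T$ of at most $m-1$ items. Call a splice with all junctions in $T$ a $T$-splice. All $T$-splices are feasible.

For $j\in T$, let $t_j^d$ be the maximum of $S_j^d(q)$ over the $T$-splices $q$ through $j$, or $l_j^d$ if there are none. Then $l_j^d\le t_j^d\le u_j^d$. Replace the intervals of all items $j\in T$ by $[t_j^d,t_j^d]$, and write $\bar S$ for the resulting consumptions.

Fix a support path $p$ and a dimension, which we omit from the notation. We claim that for each vertex $j$ of $p$ we have $\bar S_j(p)=S_j(q)$ for some $T$-splice $q$ that follows $p$ from $j$ onwards, and that $\bar S_j(p)=t_j$ if $j\in T$. For $j=0$, take $q=p$. Now let $(i,j)$ be an arc of $p$, and let $q$ be the splice obtained for $i$.

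- If $j\notin T$, then (1) gives $\bar S_j(p)=S_j(q)$.
- If $j\in T$, then $\bar S_i(p)+w_j\le S_j(q)\le t_j$, so $\bar S_j(p)=t_j$. The new splice follows a $T$-splice attaining $t_j$ up to $j$, and then follows $p$.

This proves the claim, so all support paths stay feasible. The intervals of some child contain all the values $t_j^d$, and $\lambda$ is feasible in that child. The branching is therefore not effective.

Next, let $q$ be an infeasible splice of minimum order $r=\rho(\lambda)$, written as in Definition 3, and let $d$ be a violated dimension. Put $\theta_h=S_{j_h}^d(q)$. Following $q$ up to $j_r$ and then staying on $p_{r-1}$ gives a splice of order $r-1$, which is feasible. Hence $\theta_h\le u_{j_h}^d$ for all $h$, and the violation occurs after $j_r$. Also $\theta_h>l_{j_h}^d$, since otherwise following $p_h$ up to $j_h$ and then $q$ would give an infeasible splice of order $r-h$.

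Take the cascade $(j_h,d,\theta_h)$, $h=1,\dots,r$, and put $j_0=0$, $\theta_0=0$. In child $h+1$, the consumption of $p_h$ at $j_h$ is at least $\theta_h$. Along the piece that $p_h$ contributes to $q$, its consumption is therefore at least that of $q$ in the parent. If $h<r$, it exceeds the new upper bound $\theta_{h+1}-1$ at $j_{h+1}$. If $h=r$, it exceeds the bound violated by $q$. So the cascade is effective.

It remains to find $q$. Let $M_r^d(j)$ be the largest consumption at $j$ of a splice of order at most $r$. The values $M_0^d$ come from the support paths. Since (1) is monotone, $M_r^d(j)$ is the largest among $M_{r-1}^d(j)$ and the values obtained by starting at an earlier item $i$ with consumption $M_{r-1}^d(i)$ and following a support path from $i$ to $j$. The first $r\le n$ for which some $M_r^d(j)$ exceeds $u_j^d$ is $\rho(\lambda)$, and backtracking gives $q$. If there is no such $r$, then $\rho(\lambda)=\infty$. ∎

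### 3.3 Two children after recombination

**Theorem 3.** *Given a solution $\lambda$ at any node, one can find in polynomial time either an integer solution of no larger cost, feasible at the node, or a solution $\lambda'$ with the same flows together with a single split effective for $\lambda'$. If $\lambda$ lies in the relative interior of the optimal face of (3), and in particular if it is the unique optimum, that split is effective for $\lambda$ itself.*

*Proof.* If $\rho(\lambda)=\infty$, the paths of Lemma 1 are feasible. If $\rho(\lambda)=1$, take $\lambda'=\lambda$ and apply Theorem 2.

Otherwise let $q$ be an infeasible splice of order $r=\rho(\lambda)\ge2$. Put $q_0=p_0$. For $1\le h<r$, let $q_h$ follow $q$ up to $j_h$ and then $p_h$, and let $\bar p_h$ follow $p_h$ up to $j_h$ and then $p_{h-1}$. These splices have order less than $r$, so they are feasible.

The pairs $(q_{h-1},p_h)$ and $(q_h,\bar p_h)$ use the same multiset of arcs. Summing over $h$, so do the lists

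$$p_0,p_1,\dots,p_{r-1}\qquad\text{and}\qquad q_{r-1},\bar p_1,\dots,\bar p_{r-1}.$$

Let $\delta$ be the smallest positive value of $\lambda$ divided by $r+1$. Subtract $\delta$ for each entry of the first list and add $\delta$ for each entry of the second. The result $\lambda'$ is a solution with the same flows, and its support contains $q_{r-1}$ and $p_r$. Now $q$ is a splice of order $1$ for $\lambda'$, and Theorem 2 gives the split.

Finally, if $\lambda$ is optimal then so is $\lambda'$. The support of a point in the relative interior of the optimal face contains the support of every optimal solution. ∎

## 4 Instances that Need More than Two Children

We use the following observation twice. Suppose an optimal solution $\lambda$ has $\rho(\lambda)\ge r$. It is a convex combination of optimal basic solutions, whose supports are contained in its own. So some optimal basic solution also has $\rho\ge r$.

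### 4.1 Bin Packing (BPP)

**Theorem 4.** *There is a BPP instance with $164$ items, numbered by non-increasing weight, that has no packing into $41$ bins, although the root linear program has an optimal basic solution of cost $41$ for which no single split is effective. Hence branching with two children is not sufficient for the BPP.*

The proof descends through a tree of intervals to an uncovered leaf. Arguments of this kind give integrality gaps for fire containment [4], and other tree constructions give large gaps for bin packing [10, 13]. The additional requirement here is that all splices of order $1$ be feasible.

*Proof.* **The instance.** Divide $[0,27]$ into thirds, each third into thirds, and each of those into thirds again. This gives $39$ intervals $J=[J^-,J^+]$ of lengths $9$, $3$ and $1$. They form $13$ *groups* of three siblings, numbered $g=1,\dots,13$. Let $L_g$ be the length of the intervals in group $g$.

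There are four classes of $41$ items. Each class has three items for each group $g\ge1$ and two items in an extra group $0$. An item has weight $10^5\alpha+100\gamma+o$, where $o$ is called its *offset*:

| Class | $\alpha$ | $\gamma$ in group $g$ | Offsets in group $g\ge1$ | Offsets in group $0$ |
|---|---|---|---|---|
| 1 | $33$ | $g$ | $-L_g,\ 0,\ 0$ | $0,\ 0$ |
| 2 | $24$ | $-g$ | $J^+$ for an item $a_J$, one for each $J$ in the group | $0,\ 0$ |
| 3 | $21$ | $-14g$ | $-J^-$ for an item $b_J$, one for each $J$ in the group | $-27,\ -27$ |
| 4 | $20$ | $14g$ | $-L_g,\ 0,\ 0$ | $0,\ 0$ |

The capacity is $Q=98\cdot10^5$. The items of classes 1 and 4 with negative offset are called *light*. Since $|100\gamma+o|<2\cdot10^4$, sorting by weight lists the classes in the order $1,2,3,4$, and no five items fit together. So every solution of (3) costs at least $41$.

Call a quadruple *matched* if it has one item of each class, its first two items have the same group, and its last two items have the same group. A matched quadruple fits if and only if its offsets sum to at most $0$.

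**The fractional solution.** We use two kinds of matched quadruples.

- For each $J$, give value $1/3$ to the one formed by $a_J$, $b_J$ and the two light items of the group of $J$.
- For each $L\in\{1,3,9\}$ and each multiple $\tau$ of $L$ in $[0,27]$, divide the value $2/3$ equally among the matched quadruples of the following form. There is no light item. The second item is $a_{[\tau-L,\tau]}$, or an item of group $0$ if $\tau=0$. The third item is $b_{[\tau,\tau+L]}$, or an item of group $0$ if $\tau=27$. The offsets are $(0,\tau,-\tau,0)$.

Each $a_J$ and each $b_J$ is covered $1/3+2/3=1$ times. A light item is covered $3\cdot\frac13=1$ times. Every other item shares a total of $3\cdot\frac23$ equally with its identical copy.

In each quadruple used, the first three offsets sum to $0$, and so do the last three. Offsets in classes 1 and 4 are never positive. So the quadruples fit, and we have an optimal solution of cost $41$. Moreover, a quadruple still fits if one of its two end items is replaced by another of the same class and group. Every splice of order $1$ is a support path or arises from such a replacement. Thus $\rho\ge2$, and the same holds for some optimal basic solution. By Theorem 2, no split is effective for it.

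**No packing into 41 bins.** Suppose there is one. Every bin has four items, and its values $\alpha$ sum to at most $98$. The total over all items is $41\cdot98$, so each of these sums equals $98$. If a bin has $n_c$ items of class $c$, then $13n_1+4n_2+n_3=18$ and $n_1+n_2+n_3\le4$. This forces one item of each class.

The offsets in a bin now sum to at least $-45$, so its values $\gamma$ sum to at most $0$. Their total over all items is $0$, so each of these sums is $0$. If the four groups in a bin are $g_1,\dots,g_4\in\{0,\dots,13\}$, then $g_1-g_2=14(g_3-g_4)$. Hence every bin is matched.

Say that $J$ is *served* if $a_J$ shares a bin with a light item of class 1, or $b_J$ shares a bin with a light item of class 4. At most two of any three siblings are served. Descending three times, we find nested unserved intervals of lengths $9$, $3$ and $1$. Let $\theta$ be the midpoint of the last. These are the only three intervals that contain $\theta$.

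Let $N$ be the number of intervals with $J^->\theta$. Class 2 has $N+3$ items with offset greater than $\theta$. Class 3 has only $N+2$ items with offset smaller than $-\theta$. So some bin contains $a_J$ and $b_F$ for intervals $J,F$ with $J^+>\theta>F^-$.

The first two offsets of that bin sum to $J^+$, or to $J^-$ if the first item is light. In the latter case $J$ is served, so $\theta\notin J$ and $J^->\theta$. In both cases the sum exceeds $\theta$. Likewise, the last two offsets sum to $-F^-$, or to $-F^+$ with $\theta\notin F$. In both cases this sum exceeds $-\theta$. The bin therefore has positive total offset and does not fit, a contradiction. ∎

Splits never lose an integer solution, so Theorem 4 does not call into question the optimal values computed in [11]. It shows that a search restricted to effective single splits can reach a node that it can neither close nor divide.

### 4.2 Vector Packing (VPP)

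**Theorem 5.** *For every $\kappa\ge3$ there is a VPP instance with at most $\kappa$ items per bin, and with a number of dimensions depending on $\kappa$, that has the following property. Some optimal basic solution at the root costs less than every packing, and every effective branching for it has at least $\kappa-1$ children.*

*Proof.* Let $N=\kappa2^\kappa$. The items are the pairs $(h,j)$ with $1\le h\le\kappa$ and $j\in\mathbb Z_N$, ordered by their *layer* $h$. Divide $\mathbb Z_N$ into blocks of $\kappa$ consecutive residues, indexed by the vectors $e\in\{0,1\}^\kappa$. Put $\varphi_h(j)=e_h$ for $j$ in block $e$.

A *chain* is a sequence $(1,j_1),\dots,(\kappa,j_\kappa)$ whose steps $\sigma_h=j_{h+1}-j_h$ are all $0$ or $1$. It *turns* at a layer $1<h<\kappa$ if $\sigma_{h-1}+\sigma_h\not\equiv\varphi_h(j_h)\pmod 2$. A chain without turns is *straight*. A step from a given item extends uniquely, in both directions, to a straight chain. So each item lies on exactly two straight chains.

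Call a set of items *allowed* if it is contained in a chain with at most $\kappa-3$ turns. All singletons are allowed. For each minimal non-allowed set $F$, create a dimension of capacity $|F|-1$ in which the items of $F$ weigh $1$ and the others weigh $0$. The sets that fit in a bin are exactly the allowed ones.

Giving value $1/2$ to each straight chain yields a solution of cost $N$. It is optimal because a bin holds at most $\kappa$ items. Every splice is a chain and can turn only at its junctions, so $\rho\ge\kappa-2$. The same holds for some optimal basic solution, and Theorem 2 gives the bound on the number of children.

A packing into $N$ bins would consist of $N$ disjoint chains. If the chain through $(h,j)$ takes step $1$, then so does the chain through $(h,j+1)$, since otherwise they meet. Hence all chains have the same steps $\sigma_1,\dots,\sigma_{\kappa-1}$. Choose $e$ with $e_h\not\equiv\sigma_{h-1}+\sigma_h\pmod 2$ for all $1<h<\kappa$. The chain starting at the first residue of block $e$ stays in that block. It turns $\kappa-2$ times, so it does not fit. ∎

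## 5 Branchings that Cut a Prescribed Amount

An effective branching may cut only paths of very small value. For the BPP, we now show that this is unavoidable only when the solution can be rounded with little loss. We omit the index $d$ and take logarithms to base $2$.

We use the following theorem of Hoberg and Rothvoss [9, Theorem 2]. Let $z^*$ be the optimum of the Gilmore–Gomory relaxation of a BPP instance, in which a pattern may contain several copies of an item and each item must be covered at least once. Then a packing into $z^*+O(\log(2+z^*))$ bins can be found in expected polynomial time.

The next lemma makes the error depend only on the part of a solution that disagrees with given item positions. Its first step is the rounding argument for three permutations of Bohus [2]. Permutation discrepancy was connected to bin packing by Eisenbrand et al. [6].

**Lemma 2.** *Let $\lambda$ be a BPP solution of cost $z$, and let $t_i\in[w_i,Q]$, $i\in I$, be integers. Call a path bad if the intervals $(t_i-w_i,t_i]$ of its items are not pairwise disjoint, and let $\beta$ be the total value of the bad paths. Then a packing into $z+O(\log(2+\beta))$ bins can be found in expected polynomial time.*

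*Proof.* Let $y_i\in[0,1]$ be the total value of the bad paths through $i$, and write $y(X)=\sum_{i\in X}y_i$. Let $I(\theta)=\{i:t_i-w_i<\theta\le t_i\}$. A path that is not bad contains at most one item of $I(\theta)$, and every feasible path weighs at most $Q$. Therefore

$$|I(\theta)|-y(I(\theta))\le z-\beta\quad\text{for all }\theta,\qquad\sum_{i\in I}w_iy_i\le\beta Q.\tag{4}$$

We will round $y$ to a set $R$, pack $I\setminus R$ by position, and pack $R$ separately. Put $B=\lceil\beta\rceil+2$. Let $I_L$ be the set of items with $w_i>Q/B$, and let $I_S=I\setminus I_L$. By (4), $y(I_L)\le B^2$.

**Rounding the large items.** Order $I_L$ in three ways: by $t_i-w_i$, by $t_i$, and by non-increasing weight. We construct $R_L\subseteq I_L$ such that every prefix $X$ of each order satisfies

$$\big|\,|R_L\cap X|-y(X)\,\big|\le E:=\lceil7+5\log(3B^2+3)\rceil.\tag{5}$$

First cut each order into consecutive blocks, closing a block as soon as its $y$-sum reaches $1$. Each order has at most $B^2+1$ blocks, all of sum less than $2$. Move to a vertex of the polytope of vectors in $[0,1]^{I_L}$ with the same block sums. At most $3B^2+3$ coordinates remain fractional, and each prefix sum changes by less than $2$.

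Then repeat the following while there are $\nu>0$ fractional coordinates. Fix the integer coordinates. In each order, cut the fractional coordinates into consecutive blocks of six, leaving at most five at the end. Move to a vertex that preserves the sums of these blocks. There are at most $\nu/2$ equations, so at most $\nu/2$ coordinates remain fractional. Each prefix sum changes by at most $5$. After at most $1+\log(3B^2+3)$ rounds the vector is integer, which proves (5).

The set $I(\theta)\cap I_L$ is a prefix of the first order minus a prefix of the second order contained in it. Hence

$$|R_L\cap I(\theta)|\ge y(I(\theta)\cap I_L)-2E.\tag{6}$$

**Rounding the small items.** Minimize $\sum_{i\in I_S}w_iy'_i$ over $y'\in[0,1]^{I_S}$, subject to

$$y'(I(\theta)\cap I_S)\ge\lfloor y(I(\theta)\cap I_S)\rfloor,\qquad\theta\in\{t_1,\dots,t_n\}.\tag{7}$$

With the rows sorted by $\theta$, the ones in each column are consecutive, so the matrix is totally unimodular. The restriction of $y$ is feasible. An optimal vertex is therefore the indicator vector of a set $R_S$ that satisfies (7) and weighs at most $\sum_{i\in I_S}w_iy_i$. Put $R=R_L\cup R_S$.

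**Packing the items outside $R$.** By (4), (6) and (7), each point $t_j$ lies in at most $z-\beta+2E+1$ intervals of items outside $R$. The maximum overlap is attained at a right endpoint. Greedy coloring of the interval graph thus partitions these items into at most $z-\beta+2E+1$ sets with pairwise disjoint intervals. All intervals lie in $(0,Q]$, so each set fits in a bin.

**Packing $R$.** Put the first $E$ items of $R_L$ in the weight order into separate bins, or all of them if there are fewer. Let $R'$ be the rest of $R_L$. By (5), $|R'\cap X|\le y(X)$ for every prefix $X$ of the weight order.

Starting from $0$, lay out consecutive segments of lengths $y_i$, $i\in I_L$, in that order. If $j$ is the $h$-th item of $R'$, let $f_{ij}$ be the length of the intersection of segment $i$ with $[h-1,h]$. Then $\sum_jf_{ij}\le y_i$. The prefix inequality gives $\sum_if_{ij}=1$, and $w_j\le w_i$ whenever $f_{ij}>0$. In particular, $R'$ weighs at most $\sum_{i\in I_L}w_iy_i$.

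In each bad support path, delete the small items. Replace each large item $i$ by $j\in R'$ with probability $f_{ij}/y_i$, and delete it with the remaining probability. Every outcome fits in a bin, possibly with repeated items. Distributing the value of each path over its outcomes covers every item of $R'$ exactly once. So the Gilmore–Gomory optimum for $R'$ is at most $\beta$, and [9] packs $R'$ into $\beta+O(\log B)$ bins.

Add the items of $R_S$ to those bins by first fit. If this opens a new bin, then all these bins except the last have load greater than $Q(1-1/B)$. By (4), $R'\cup R_S$ weighs at most $\beta Q$, so their number is at most $\beta B/(B-1)+1\le\beta+2$.

Altogether we use at most $(z-\beta+2E+1)+E+\beta+O(\log B)=z+O(\log(2+\beta))$ bins. ∎

**Theorem 6.** *Let $\lambda$ be a solution of cost $z$ at any node of the BPP model, and let $\varepsilon\ge0$ be rational. A deterministic polynomial algorithm finds either*

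1. *an integer solution, feasible at the node, with at most $z+\varepsilon(n-1)$ bins, or*
2. *a branching with at most $n$ children, in each of which support paths of total value greater than $\varepsilon$ contain a dead arc.*

*In the first case one can also find, in expected polynomial time, a packing into at most $z+C\log(1+\varepsilon n)$ bins, where $C$ is an absolute constant. This packing need not respect the intervals of the node.*

*Proof.* For $j=1,\dots,n$ in turn, let $t_j$ be the smallest integer $t\ge l_j$ such that

$$\sum_{1\le i<j:\ t_i+w_j>t}x_{ij}\le\varepsilon.\tag{8}$$

It equals $l_j$ or one of the numbers $t_i+w_j$, so it can be computed in polynomial time.

Suppose that $t_m>u_m$ for some $m$, and take the first such $m$. Let $T=\{j<m:t_j>l_j\}$. Form the cascade that splits each $j\in T$ at $t_j$, in increasing order of $j$. Its children correspond to the elements $j$ of $T\cup\{m\}$. In child $j$, every item $i<j$ has lower bound $t_i$, and $j$ has upper bound at most $t_j-1$. So all arcs $(i,j)$ with $1\le i<j$ and $t_i+w_j>t_j-1$ are dead.

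Since $t_j>l_j$, minimality in (8) shows that these arcs carry flow greater than $\varepsilon$. A path uses at most one of them, so the paths that contain them have total value greater than $\varepsilon$. The set $T$ is non-empty, because no arc of positive flow is dead in the parent. This is the second outcome.

Now suppose that $t_j\le u_j$ for all $j$. Call an arc $(i,j)$ between items *violated* if $t_i+w_j>t_j$. No such arc enters item $1$, so by (8) the violated arcs have total flow $\Delta\le\varepsilon(n-1)$. By induction in (1), a path without violated arcs has $S_j\le t_j$ at each of its items, and is therefore feasible.

Cut every support path at its violated arcs, and make each piece a path with the same value. This gives a solution of cost $z+\Delta$ with no flow on violated arcs. The paths that Lemma 1 returns for it are all feasible, which gives the first outcome.

If $\varepsilon n\le1$, then $\varepsilon n\le\log(1+\varepsilon n)$, and this solution already meets the logarithmic bound. Otherwise apply Lemma 2 with the positions $t_j$. Every bad path contains a violated arc, so $\beta\le\Delta\le\varepsilon n$. Finally, $\log(2+\varepsilon n)\le2\log(1+\varepsilon n)$ when $\varepsilon n\ge1$. ∎

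These branchings kill a new arc in every child, so the depth bound of Theorem 1 applies to them too. Three choices of $\varepsilon$ are of particular interest.

- Suppose the incumbent packing has $\mathit{UB}$ bins and $z\le\mathit{UB}-1$, as at any node that cannot be pruned by its bound. With $\varepsilon=1/n$, the deterministic algorithm either improves the incumbent or cuts value greater than $1/n$ in every child.
- Suppose every packing needs at least $z+g$ bins, with $g>0$. The first outcome is impossible when $\varepsilon n<\max\{g,\,2^{g/C}-1\}$. There are only finitely many branchings, so one with at most $n$ children cuts value at least $\max\{g,\,2^{g/C}-1\}/n$ in every child.
- With $\varepsilon=1$, (8) gives $t_j=l_j$, so the algorithm always rounds. Ripatti [13] constructs instances with gap $\Omega(\sqrt{\log n/\log\log n})$. The logarithmic term therefore cannot be replaced by a constant.

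## 6 Conclusions

Bin packing and the three variants considered here can be solved by branching only over accumulated resource consumption, with a search tree of polynomial depth. A single split does not always cut the solution returned by the linear programming solver on both sides. When it does not, there are two remedies.

- A cascade with at most $\kappa$ children can be used. Theorems 1, 2 and 6 require only that $\lambda$ be feasible for (3), so they also apply when valid cuts have been added to the master.
- The paths can be recombined before a single split is made. This preserves all constraints written over arc flows, although the new solution may violate rank-1 cuts.

Two questions remain open. For the VPP, the worst-case number of children is $\kappa-1$ or $\kappa$. For the BPP, we know only that three can be necessary and that $\kappa$ suffice, and it is not known whether a constant is enough. In addition, we have run no computational experiments, so the practical effect of cascades on tree size is still to be measured.
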